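# The stable range of the $k$-point bounds for equiangular lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $k$-point semidefinite programming bound for equiangular lines in $\mathbb R^n$ with angle $\arccos a$, for fixed $k$ and small $a$. For $k\ge5$, the last dimension in which the bound is at most $(1/a^2-1)(1/a^2-2)/2$ lies between $3/a^2+5.5\sqrt{k-4}/a$ and $3/a^2+12\sqrt{k-4}/a$. For $k=4$ it is $3/a^2+(12/\sqrt5+o(1))/a$. We also find the leading term of the bound when $na^2$ tends to a positive constant outside an explicit discrete set. This term is the same for every fixed $k\ge3$.

## 1. Introduction

Given $0<a<1$, call a finite subset of the unit sphere $S^{n-1}$ a *code* if any two of its points have inner product $\pm a$. The maximum size $M_a(n)$ of a code is the maximum number of equiangular lines in $\mathbb R^n$ with angle $\arccos a$.

De Laat, Machado, Oliveira, and Vallentin [10] introduced upper bounds $\Delta_k(n,a)$ for $M_a(n)$, the *$k$-point bounds*. These extend the linear programming bound [5] and the Bachoc–Vallentin bound [1]. Their computations for $k\le6$ show a long range of dimensions in which the bound is stable at
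$$N=\frac{(1/a^2-1)(1/a^2-2)}2,$$
which is Gerzon's bound in dimension $1/a^2-2$. The range grows with $k$. For $a=1/11$ and $k=3,4,5,6$ it ends at $n=347$, $381$, $413$, $448$.

In this paper we determine how far further steps of the hierarchy can extend this range when $a$ is small. The numbers above suggest a gain linear in $k$, but the true order is $\sqrt k$.

### 1.1. The stable range

Let $D_k(a)$ be the largest $n$ such that $\Delta_k(n,a)\le N$. Yu [14] reached dimension $3/a^2-16$ with three points. Kao and Yu [8] reached $3/a^2+12/(\sqrt5\,a)+O(1)$ with four. We know of no earlier analytic estimate of $D_k(a)$ from above, nor of a further analytic gain for $k\ge5$.

**Theorem 1.1.** *Fix $k\ge5$. There is $\eta>0$ such that, for all sufficiently small $a$,*

1. *$\Delta_k(n,a)\ge(1+\eta)N$ if $n\ge 3/a^2+12\sqrt{k-4}/a$;*
2. *$\Delta_k(n,a)\le N$ if $n\le 3/a^2+\frac{72}{13}\sqrt{k-4}/a$.*

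*For $k=4$, statement 1 holds with any fixed constant above $12/\sqrt5$ as the coefficient of $1/a$, and statement 2 with any fixed constant below $12/\sqrt5$.*

Thus $D_k(a)-3/a^2$ is determined within a factor of $13/6$ for each $k\ge5$ and small $a$, and the constant of Kao and Yu is optimal for the $4$-point bound. The conclusions are unchanged if the bound is rounded down, as in the tables of [10].

Away from a sequence of critical dimensions, a fixed number of extra points gains nothing to leading order. Let $\mathrm{He}_r$ be the probabilists' Hermite polynomial, and put
$$H_r(c)=c^{-r/2}\,\mathrm{He}_r(\sqrt c)=\sum_i(-1)^i\binom r{2i}(2i-1)!!\,c^{-i}.$$
Then $H_0=H_1=1$ and $H_{r+1}=H_r-(r/c)H_{r-1}$. Let $z_r$ be the square of the largest zero of $\mathrm{He}_r$, so that $z_1,z_2,z_3,z_4=0,1,3,3+\sqrt6$ and $z_r\to\infty$.

**Theorem 1.2.** *Let $J\ge2$ and $z_{J-1}<c<z_J$. Let $a\to0$ and $na^2\to c$, and write $H_r=H_r(c)$.*

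1. *If $J$ is even and $2\le k=o(1/a)$, then $\Delta_k(n,a)\sim a^{-J}/|H_J|$.*
2. *If $J$ is odd and $k\ge3$ is fixed, then $\Delta_k(n,a)\sim a^{-J-1}/\rho$, where*
$$\rho=JH_{J-1}+(J-2)\,|H_J|\,H_{J-3}/H_{J-2}.$$

In Section 2 we derive a feasibility criterion. In Section 3 we prove Theorem 1.1(1) by perturbing uniformly random signs with signs of bias about $1/\sqrt k$. Section 4 and Appendix A prove Theorem 1.1(2). Section 5 proves Theorem 1.2 and compares the results with the literature.

## 2. Derivation of a feasibility criterion

Throughout, $l=1/a$.

### 2.1. The $k$-point bound

Let $I_k$ and $I_{=k}$ be the spaces of codes with at most $k$ and exactly $k$ points. A continuous function $T$ on $S^{n-1}\times S^{n-1}\times I_{k-2}$ is *positive* if each $T(\cdot,\cdot,Q)$ is a positive semidefinite kernel. Set
$$B_kT(S)=\sum_{\substack{Q\subseteq S\\|Q|\le k-2}}\ \sum_{\substack{x,y\in S\\Q\cup\{x,y\}=S}}T(x,y,Q).$$
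A nonnegative measure $\nu$ on $I_k\setminus\{\emptyset\}$ is *feasible* if $\nu(I_{=1})=1$ and $\int B_kT\,d\nu\ge0$ for every positive $T$. The $k$-point bound of [10] is
$$\Delta_k(n,a)=\sup\{\,1+2\nu(I_{=2}):\nu\text{ feasible}\,\}.$$
A feasible measure stays feasible in a larger dimension, so $\Delta_k(n,a)$ is nondecreasing in $n$. From now on we assume $a<1/k$ and $n>k$.

*Remark 2.1.* The computations in [10] use the dual program, which has the same value. Indeed, after averaging over $\mathrm O(n)$, the functions $B_kT+g$ with $T$ positive and $g\ge0$ form a finite-dimensional convex cone.

The covariance of the indicators of small caps centered at $x$ and $y$ is a positive kernel that is negative when $x\cdot y=\pm a$. Using it for $|Q|=0,1,\dots,k-2$ in turn shows that an element of the dual cone vanishing on $I_{=1}$ is zero. Hence the indicator $\chi_{I_{=1}}$ is interior to the cone. The cone therefore contains $\lambda\chi_{I_{=1}}-2\chi_{I_{=2}}$ whenever $1+\lambda>\Delta_k(n,a)$, and this is dual feasibility.

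### 2.2. Symmetry reduction

Let $q_1,\dots,q_m$ be linearly independent, with $m\le n-2$. Let $\pi$ be the orthogonal projection onto their span, and put $x'=x-\pi x$. Write $P_r^n$ for the Gegenbauer polynomial of degree $r$ for $S^{n-1}$, with $P^n_r(1)=1$.

**Theorem 2.2** (Musin [12]; see [10, §3.2]). *For every polynomial $g$ and every $r\ge0$, the kernel*
$$g(\pi x)\,g(\pi y)\,\|x'\|^r\|y'\|^r\,P_r^{n-m}\Big(\frac{x'\cdot y'}{\|x'\|\|y'\|}\Big)\tag{1}$$
*is positive. Every continuous positive kernel invariant under the pointwise stabilizer of $q_1,\dots,q_m$ is a uniform limit of finite sums of such kernels.*

A *pattern* of order $j$ assigns a sign $s_{ii'}$ to each pair in $\{1,\dots,j\}$. For $j\le k$, it is realized by exactly one $\mathrm O(n)$-orbit of tuples of unit vectors with $q_i\cdot q_{i'}=as_{ii'}$, and these tuples are linearly independent.

A *weight* is a real function $p$ on the patterns of orders $1,\dots,k$ that is invariant under relabeling. We write $p_j$ for its average over the patterns of order $j$.

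Let $Q$ be a pattern of order $m$, with $0\le m\le k-2$ and Gram matrix $G$. For $u,v\in\{\pm1\}^m$ and $s=\pm1$, let $(Q,u)$ be the extension of $Q$ by a point $x$ with signs $u$. Let $(Q,u,v,s)$ be the further extension by a point $y$ with signs $v$ to $Q$ and sign $s$ to $x$. The argument of $P_r^{n-m}$ in (1) is then
$$t_Q=\frac{as-a^2u^{\mathsf T}G^{-1}v}{\sqrt{(1-a^2u^{\mathsf T}G^{-1}u)(1-a^2v^{\mathsf T}G^{-1}v)}}=as-a^2\,u\cdot v+O(a^3),$$
where the estimate is for fixed $k$.

Let $\mathbf E$ be the uniform average over $u,v,s$. For each $Q$, define quadratic forms in $F\colon\{\pm1\}^m\to\mathbb R$ and $b\in\mathbb R$ by
$$\begin{aligned}
\mathcal A(F)&=\mathbf E\,p(Q,u)F(u)^2,\\
\mathcal K(b,F)&=b^2p(Q)+2b\,\mathbf E\,p(Q,u)F(u)+\mathbf E\,p(Q,u,v,s)F(u)F(v),\\
\mathcal B(F)&=\mathbf E\,p(Q,u,v,s)\,s\,F(u)F(v),\\
\mathcal W(F)&=\mathbf E\,p(Q,u,v,s)\,(u\cdot v)\,F(u)F(v),\\
\mathcal P_r(F)&=\mathbf E\,p(Q,u,v,s)\,P_r^{n-m}(t_Q)\,F(u)F(v).
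\end{aligned}$$
For $m=0$ we allow only $b=0$. We put $\mathcal K_0(F)=\mathcal K(0,F)$, and indicate the weight by a superscript when needed. Indexing the constraints by sign vectors is due to Kao and Yu [8].

**Proposition 2.3.** *Let $p\ge0$ be a weight with $p_1>0$, and let $M>0$. Suppose that $\mathcal K\succeq0$ and $\mathcal A+M\mathcal P_r\succeq0$ for all $Q$ and all $r\ge1$. Then $\Delta_k(n,a)\ge1+Mp_2/p_1$.*

*Proof.* Give the orbit of ordered $j$-tuples with pattern $S$ the invariant measure of mass $M^{j-1}2^{-\binom j2}p(S)/(j!\,p_1)$. Forgetting the order gives a measure $\nu$ with $\nu(I_{=1})=1$ and $2\nu(I_{=2})=Mp_2/p_1$.

It suffices to test invariant positive $T$. Then $\int B_kT\,d\nu$ is a positive combination, over the patterns $Q$, of the numbers
$$\frac{p(Q)}M\sum_{i,i'}K(q_i,q_{i'})+\mathbf E\,p(Q,u)\Big(K(x,x)+2\sum_iK(x,q_i)\Big)+M\,\mathbf E\,p(Q,u,v,s)K(x,y).$$
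Here $(q,x,y)$ realizes $(Q,u,v,s)$, the kernel is $K=T(\cdot,\cdot,\{q_1,\dots,q_m\})$, and the first term is absent if $m=0$.

By Theorem 2.2 we may take $K$ of the form (1). Put $F(u)=g(\pi x)\|x'\|^r$. For $r\ge1$ the number above is $\mathcal A(F)+M\mathcal P_r(F)$. For $r=0$ it is $\mathcal A(F)+M\mathcal K(b,F)$ with $b=\sum_ig(q_i)/M$. Both are nonnegative. ∎

### 2.3. Gegenbauer polynomials for small $a$

**Lemma 2.4.** *Fix $m\ge0$ and $r\ge1$. Let $a\to0$ with $na^2$ in a compact subset of $(0,\infty)$, and let $t=as-a^2w+O(a^3)$ with $s=\pm1$ and $w$ bounded. Then*
$$P_r^{n-m}(t)=a^r\big(s^rH_r(na^2)-a\,r\,s^{r-1}w\,H_{r-1}(na^2)+O(a^2)\big),$$
*and $\sup_{r'\ge r}|P_{r'}^{n-m}(t)|=O(a^r)$.*

*Proof.* By Laplace's formula, $P_r^{n-m}(t)$ is the mean of $(t+\mathrm i\sqrt{1-t^2}\,\zeta)^r$, where $\zeta$ is a coordinate of a uniform point of $S^{n-m-2}$. The odd moments of $\zeta$ vanish, and its moment of order $2i$ is $(2i-1)!!\,n^{-i}(1+O(1/n))$. So for bounded $y$,
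$$P_r^{n-m}(ay)=a^r\Big(\sum_i(-1)^i\binom r{2i}(2i-1)!!\,(na^2)^{-i}y^{r-2i}+O(a^2)\Big).$$
Expanding at $y=s$ gives the first claim. The second follows from $|t+\mathrm i\sqrt{1-t^2}\,\zeta|^2\le\min\{1,t^2+\zeta^2\}$. ∎

## 3. Constructing solutions from random signs

### 3.1. Perturbing the constant weight

The constant weight $1$ has
$$\mathcal A^1=\mathbf EF^2,\qquad\mathcal K^1=(b+\mathbf EF)^2,\qquad\mathcal B^1=0,\qquad\mathcal W^1=\sum_i(\mathbf E\,u_iF(u))^2.$$
In particular, $\mathcal A^1-\mathcal W^1$ is positive semidefinite, and its kernel consists of the *linear* functions $F(u)=\xi\cdot u$.

We use Finsler's lemma in the following form. If $X\succeq0$ and $Y$ is positive definite on $\ker X$, then $X+\varepsilon Y\succeq c_0\varepsilon I$ for some $c_0>0$ and all small $\varepsilon>0$.

**Lemma 3.1.** *There is a weight $p^*$, depending only on $k$, whose forms $\mathcal K^*$ and $\mathcal B^*$ are positive definite for every $Q$.*

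*Proof.* We use the densities of random dot product graphs. For a finitely supported nonnegative measure $\mu$ on the open unit ball of $\mathbb R^k$, let
$$p^\mu(S)=\int\omega_S\,d\mu^{\otimes j},\qquad\omega_S(g_1,\dots,g_j)=\prod_{i<i'}(1+s_{ii'}\,g_i\cdot g_{i'})>0.$$
Let $\phi(g)$ be the multilinear extension of $F$ evaluated at $(g_1\cdot g,\dots,g_m\cdot g)$. Then
$$\mathcal K^\mu=\int\omega_Q\Big(b+\int\phi\,d\mu\Big)^2d\mu^{\otimes m},\qquad\mathcal B^\mu=\int\omega_Q\Big\|\int\phi(g)\,g\,d\mu(g)\Big\|^2d\mu^{\otimes m}.$$
Both forms are positive semidefinite.

Suppose that one of them vanishes at a given argument for every $\mu$. Let $g_1,\dots,g_m$ be halves of distinct coordinate vectors. Compare a measure with atoms at these points with the same measure plus an atom at $g\ne0$. This gives $\phi(g)=0$, so $F=0$, and in the case of $\mathcal K$ also $b=0$. The kernels thus have trivial intersection, and by finite dimensionality a finite sum of weights $p^\mu$ works. ∎

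**Proposition 3.2.** *Fix $k$ and $\sigma>0$. Suppose there is a weight $f$, of any sign, such that $f_2\ge f_1$ and, for every $Q$:*

- *(a) $\mathcal K^f(b,F)\ge0$ whenever $b+\mathbf EF=0$;*
- *(b) $\mathcal B^f\succeq0$;*
- *(c) $\mathcal A^f+\sigma\mathcal B^f-\mathcal W^f$ is positive on nonzero linear functions.*

*Then there is $\eta>0$ such that $\Delta_k(n,a)\ge(1+\eta)N$ for all small $a$ and all $n\ge3l^2+6\sigma l$.*

*Proof.* Let $\mathrm{ord}$ be the weight that assigns to each pattern its order. Its form $\mathcal B$ is zero, and its form $\mathcal K$ vanishes when $b+\mathbf EF=0$. Replace $f$ by $f+\theta\,\mathrm{ord}+\theta^2p^*$ with $\theta>0$ small. Then $f_2>f_1$, conditions (a) and (b) become strict, and (c) still holds.

Put $p=1+\varepsilon f$. By Finsler's lemma we can fix $\varepsilon>0$, independent of $a$, so that $p>0$ and the forms
$$\mathcal A,\qquad\mathcal K,\qquad\mathcal B,\qquad\mathcal A+\sigma\mathcal B-\mathcal W,\qquad\mathcal A-\tfrac13\mathcal K_0$$
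of $p$ are positive definite for every $Q$.

Take $n=\lceil3l^2+6\sigma l\rceil$ and $M=l^4/2$. At $na^2$ we have $H_2=\frac23+O(a)$, $H_3=2\sigma a+O(a^2)$, and $H_4=-\frac23+O(a)$. Lemma 2.4 gives
$$\begin{aligned}
M\mathcal P_1&=\tfrac12l^3(\mathcal B+O(a)),&M\mathcal P_2&=\tfrac13l^2(\mathcal K_0+O(a)),\\
M\mathcal P_3&=\sigma\mathcal B-\mathcal W+O(a),&M\mathcal P_4&=-\tfrac13\mathcal K_0+O(a),
\end{aligned}$$
and $M\mathcal P_r=O(a)$ uniformly for $r\ge5$. Proposition 2.3 therefore applies for small $a$. Since $M>N$, we may take $\eta=p_2/p_1-1$. Larger $n$ are covered by monotonicity. ∎

### 3.2. Biased signs

*Proof of Theorem 1.1(1).* Let $k\ge5$. For $0<\lambda<1$ take
$$f(S)=\prod_{i<i'}(1+\lambda s_{ii'}),$$
so that $f_1=f_2=1$. Let $\mathbf E_\lambda$ denote the expectation when the $u_i$ are independent signs with mean $\lambda$. With the convention $f(\emptyset)=1$,
$$\mathcal K^f=f(Q)\,(b+\mathbf E_\lambda F)^2,\qquad\mathcal B^f=f(Q)\,\lambda\,(\mathbf E_\lambda F)^2,$$
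which gives (a) and (b).

Let $C=\mathbf E_\lambda uu^{\mathsf T}=(1-\lambda^2)I+\lambda^2\mathbf 1\mathbf 1^{\mathsf T}$. For $F(u)=\xi\cdot u$, the form in (c) is
$$f(Q)\ \xi^{\mathsf T}\big(C+\sigma\lambda^3\mathbf 1\mathbf 1^{\mathsf T}-C^2\big)\xi.$$
The matrix has eigenvalue $\lambda^2(1-\lambda^2)>0$ on $\mathbf 1^\perp$. Its eigenvalue on $\mathbf 1$ is $\sigma\lambda^3m-(m-1)\lambda^2(1+(m-1)\lambda^2)$. So for $m\ge1$, condition (c) says
$$\sigma>\Big(1-\frac1m\Big)\Big(\frac1\lambda+(m-1)\lambda\Big).$$
The right side increases with $m$. For $m=k-2$ and $\lambda=1/\sqrt{k-3}$ it equals $2(k-3)^{3/2}/(k-2)$. This is less than $2\sqrt{k-4}$, because $(m-1)^3<m^2(m-2)$ for $m\ge3$. Apply Proposition 3.2 with $\sigma=2\sqrt{k-4}$.

Now let $k=4$ and $\sigma>2/\sqrt5$. Let $\mathrm{tri}(S)$ and $\mathrm{quad}(S)$ be the sums, over all triangles and over all $4$-cycles respectively, of the product of the signs along the cycle. Take
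$$f=0\ \text{ in orders 1 and 2},\qquad f=4\sqrt5\,\mathrm{tri}\ \text{ in order 3},\qquad f=1+3\sqrt5\,\mathrm{tri}+5\,\mathrm{quad}\ \text{ in order 4}.$$
For $m=0$ the conditions are trivial. For $m=1$ we have $\mathcal A^f=\mathcal K^f=\mathcal W^f=0$ and $\mathcal B^f=4\sqrt5\,(\mathbf E\,uF)^2$, so they hold.

For $m=2$, put $F_0=\mathbf EF$, $F_i=\mathbf E\,u_iF$, and $F_{12}=s_{12}\,\mathbf E\,u_1u_2F$. Then
$$\mathcal K^f=8\sqrt5\,bF_{12}+F_0^2+6\sqrt5\,F_0F_{12}+5F_{12}^2,\qquad\mathcal B^f=3\sqrt5\,(F_1^2+F_2^2)+10s_{12}F_1F_2.$$
For $b=-F_0$ the first form is $(F_0-\sqrt5F_{12})^2$. The second is positive definite in $(F_1,F_2)$. On linear functions,
$$\mathcal A^f=8\sqrt5\,s_{12}F_1F_2,\qquad\mathcal W^f=6(F_1^2+F_2^2)+12\sqrt5\,s_{12}F_1F_2.$$
Hence the form in (c) equals $(\sigma-2/\sqrt5)\mathcal B^f$ there, and Proposition 3.2 applies. ∎

## 4. A certificate for the stable range

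Fix $k\ge4$ and $\sigma>0$. Put $m=k-2$ and $n=\lfloor3l^2+6\sigma l\rfloor$, and let $\nu$ be feasible. Implied constants depend only on $k$ and $\sigma$.

To get the exact bound $N$, we measure all errors against quantities that would vanish on a code attaining Gerzon's bound. We do not assume that such a code exists.

### 4.1. The functional of a feasible solution

For points $x,y$ of a code $X$, put $s_{xy}=l\,x\cdot y$. Thus
$$s_{xx}=l,\qquad s_{xy}^2=1+(l^2-1)\mathbf 1_{x=y}.\tag{2}$$

Consider the functions of $X$ that are linear combinations of sums $\sum_{x_1,\dots,x_j\in X}\phi(x_1,\dots,x_j)$, with $1\le j\le k$ and $\phi$ continuous. Each has the form $\sum_S\psi(S)$, where $S$ runs over the nonempty subsets of $X$ with at most $k$ points. By induction on $|S|$, the function $\psi$ is unique. Let $\mathcal L$ send such a function to $\int\psi\,d\nu$. Then $\mathcal L$ is linear and respects every identity valid for all codes.

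If $\Phi$ depends on $q\in X^j$ and involves at most $k-j$ further sums over $X$, write
$$\langle\Phi\rangle_j=\mathcal L\Big(N^{-j}\sum_{q\in X^j}\Phi\Big).$$
Put $h=|X|/N-1$. An unused entry of $q$ contributes a factor $1+h$. The objective value of $\nu$ is $\mathcal L|X|^2=N+N^2\langle h\rangle_1$, so our goal is $\langle h\rangle_1\le0$.

For $1\le j\le m$, feasibility gives $\langle\sum_{x,y\in X}T(x,y;q)\rangle_j\ge0$ whenever $T$ is continuous and each $T(\cdot,\cdot;q)$ is a positive kernel. In particular,
$$\langle\|V\|^2\rangle_j\ge0\quad\text{for}\quad V=\phi_0(q)+\sum_{x\in X}\phi(x;q),\tag{3}$$
where $\phi_0$ and $\phi$ are continuous with values in a Euclidean space. The term $\phi_0$ is allowed because, by (2), $\mathbf 1_{x=q_1}$ is a polynomial in $x$ on codes. The Cauchy–Schwarz inequality therefore holds for such quantities $V$.

Let $d=l^2-2$ and $\alpha=l/d=O(a)$. For kernels on $X$, normalize products and traces by $(\mathsf U\mathsf V)_{xy}=N^{-1}\sum_z\mathsf U_{xz}\mathsf V_{zy}$ and $\operatorname{Tr}\mathsf U=N^{-1}\sum_x\mathsf U_{xx}$. Define
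$$\mathsf S=(s_{xy}),\qquad\mathsf R=\mathsf S^2-\alpha\mathsf S,\qquad\mathsf B=\mathsf R\mathsf S-\alpha\mathsf R.$$
Then $\mathsf B\mathsf S=\mathsf R^2$, and (2) gives $\mathsf R_{xx}=h$.

For $q\in X^j$, let $s_{ii'}$, $R_{ii'}$, $B_{ii'}$ be the entries of these kernels at $(q_i,q_{i'})$. We multiply the $j\times j$ matrices $R$ and $B$ in the ordinary way. The vectors
$$Y_i=\frac1N\sum_{x\in X}s_{xq_i}\,x-\alpha q_i$$
satisfy $l\,Y_i\cdot q_{i'}=R_{ii'}$ and $l\,Y_i\cdot Y_{i'}=B_{ii'}$.

A *defect* is an entry of $R$, a product of two entries of $R$, or an entry of $B$. Let $1_Q$ indicate that $q$ consists of distinct points with pattern $Q$. Let $\delta_j$ be the maximum of $|\langle1_Q\Theta\rangle_j|$ over patterns $Q$ of order $j$ and defects $\Theta$. Put $\delta=\max_{1\le j\le m}\delta_j$.

**Lemma 4.1.** *Let $1\le j\le m$ and let $\Theta$ be a defect. Let $\phi$ be a function of the Gram matrix of $q$ that is $O(1)$ on tuples of distinct points and $O(l^3)$ on all tuples. In $\langle\phi\Theta\rangle_j$, the tuples of distinct points contribute $O(\delta_j)$ and the others contribute $O(a\delta)$.*

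*Proof.* Group the tuples by Gram matrix. A group with $j'$ distinct points contributes $\phi\,N^{j'-j}\langle1_{Q'}\Theta'\rangle_{j'}$ for some pattern $Q'$ and defect $\Theta'$. Now use $l^3/N=O(a)$. ∎

The kernels (1) of degree $3$ give the following inequality, proved in Appendix A.

**Proposition 4.2.** *For every pattern $Q$ of order $j$ with $1\le j\le m$,*
$$\langle1_Q(\sigma B-R-R^2)\rangle_j\succeq-O(a\delta)\,I.$$

### 4.2. The certificate

*Proof of Theorem 1.1(2).* Take $\sigma=\frac{12}{13}\sqrt{m-2}$ if $m\ge3$, and any $0<\sigma<2/\sqrt5$ if $m=2$. By monotonicity it suffices to treat the dimension $n$ fixed above.

Suppose that $\langle h\rangle_1>0$, so that $\delta>0$. Since $\langle h\rangle_{j+1}=\langle h\rangle_j+\langle h^2\rangle_j$, we have $\langle h\rangle_j>0$ for all $j\le m$. Put $\beta_j=\langle B_{11}\rangle_j\ge0$ and $\beta=\beta_m$.

We first show that $\delta=O(\beta)$. By (3) and Proposition 4.2, the matrices
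$$\langle1_QB\rangle_j,\qquad\langle1_QR^2\rangle_j,\qquad\langle1_Q(\sigma B-R-R^2)\rangle_j+O(a\delta)I$$
are positive semidefinite. Since $\operatorname{tr}R=jh$ and $\langle h\rangle_j>0$, their traces sum over all $Q$ to $O(\beta_j+a\delta)$. This bounds their entries, and hence those of $\langle1_QR\rangle_j$. Cauchy–Schwarz then bounds the products of two entries of $R$. So $\delta_j=O(\beta_j+a\delta)$.

For $2\le j\le m$, the definition of $\mathsf B$ gives
$$\beta_{j-1}=\langle R_{12}s_{12}\rangle_j-\alpha\langle h\rangle_{j-1}=O(\delta_j+a\delta).$$
By downward induction $\delta=O(\beta+a\delta)$. For small $a$ we get $\delta=O(\beta)$, and in particular $\beta>0$.

From here on, $\langle\cdot\rangle$ denotes $\langle\cdot\rangle_m$ restricted to tuples of distinct points, and $\approx$ denotes equality up to $O(a\beta)$. Take traces in
$$\mathsf{BS}=\mathsf R^2,\qquad\mathsf{RS}=\mathsf B+\alpha\mathsf R,\qquad\mathsf{BS}^2=\mathsf R^2\mathsf S,\qquad\mathsf{RS}^2=\mathsf R^2+\alpha\mathsf{RS},$$
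multiply by suitable powers of $1+h$, and apply $\mathcal L$. With Lemma 4.1 this gives
$$\begin{aligned}
\langle B_{12}s_{12}\rangle&\approx\langle R_{12}^2\rangle,&\langle(1+h)R_{12}s_{12}\rangle&\approx\beta,\\
\langle B_{12}s_{23}s_{31}\rangle&\approx\langle R_{12}R_{23}s_{31}\rangle,&\langle(1+h)R_{12}s_{23}s_{31}\rangle&\approx\langle R_{12}^2\rangle,
\end{aligned}\tag{4}$$
where the second row requires $m\ge3$.

Let $\bar S$ and $\bar R$ be the $m\times m$ matrices $(s_{ii'})$ and $R$ with their diagonals set to zero. Then $R=hI+\bar R$, so
$$R+R^2=hI+(1+h)\bar R+(h^2I+h\bar R+\bar R^2).$$
Let $Z\succeq0$ be a matrix that depends only on the pattern and has constant trace. Pairing $Z$ with Proposition 4.2 and using $\langle h\rangle_m>0$, we get
$$\langle\operatorname{tr}Z((1+h)\bar R-\sigma B)\rangle+\langle\operatorname{tr}Z(h^2I+h\bar R+\bar R^2)\rangle\le O(a\beta).\tag{5}$$

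Let $m\ge3$. Take $Z=(tI+\bar S)^2$ with $t=\frac23\sqrt{m-2}$. Its diagonal entries equal $t^2+m-1$. By (4),
$$\begin{aligned}
\langle\operatorname{tr}ZB\rangle&\approx m(t^2+m-1)\beta+2t\langle\operatorname{tr}\bar R^2\rangle+\langle\operatorname{tr}\bar R\bar S\bar R\rangle,\\
\langle(1+h)\operatorname{tr}Z\bar R\rangle&\approx2tm(m-1)\beta+(m-2)\langle\operatorname{tr}\bar R^2\rangle.
\end{aligned}$$
Moreover $h^2I+h\bar R+\bar R^2=(hI+\bar R/2)^2+\frac34\bar R^2$, and by (3) the first square may be dropped from (5). We obtain
$$m\big(2t(m-1)-\sigma(t^2+m-1)\big)\beta+\langle\operatorname{tr}\bar R\,g(\bar S)\bar R\rangle\le O(a\beta),\tag{6}$$
where $g(x)=\frac34(t+x)^2-\sigma x+m-2-2t\sigma$.

The minimum of $g$ on $\mathbb R$ is $m-2-t\sigma-\sigma^2/3=\frac{17}{169}(m-2)>0$. So the second term of (6) is nonnegative by (3). The coefficient of $\beta$ is a positive constant, because
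$$\sigma(t^2+m-1)<\tfrac{13}9\sigma(m-1)=2t(m-1).$$
For small $a$ this contradicts $\beta>0$.

Let $m=2$. Take $Z=I+\sigma_0\bar S$ with $\sigma_0=2/\sqrt5$. Now (4) and (5) give
$$(\sigma_0-\sigma)\beta+\big\langle(h+s_{12}R_{12}/\sqrt5)^2\big\rangle+\sigma_0(\sigma_0-\sigma)\langle R_{12}^2\rangle\le O(a\beta),$$
which is again impossible for small $a$. ∎

## 5. Other dimensions and other bounds

### 5.1. Asymptotics away from the critical dimensions

*Proof of Theorem 1.2.* By interlacing of the Hermite zeros, $H_r>0$ for $r<J$ and $H_J<0$.

*Even $J$.* The kernel $P_J^n(x\cdot y)$ with $Q=\emptyset$ gives $1+2\nu(I_{=2})P_J^n(a)\ge0$. With Lemma 2.4 this proves the upper bound.

For the lower bound, let $p$ equal $2^{\binom j2}$ on the all-plus pattern of order $j$, and $0$ elsewhere. Then $p_1=p_2=1$. Only all-plus $Q$ matter, and for these, with $p(\emptyset)=1$,
$$\mathcal K=p(Q)(b+F(\mathbf 1))^2,\qquad\mathcal A+M\mathcal P_r=p(Q)F(\mathbf 1)^2\big(1+MP_r^{n-m}(a_m)\big),$$
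where $a_m=a/(1+ma)$.

Apply Lemma 2.4 with $(n-m,a_m)$ in place of $(n,a)$. Uniformly for $m\le k=o(l)$, the number $P_r^{n-m}(a_m)$ is positive for $r<J$, equals $a^J(H_J+o(1))$ for $r=J$, and is $O(a^{J+1})$ for $r>J$. So Proposition 2.3 applies with $M=(1-o(1))a^{-J}/|H_J|$.

*Odd $J$, upper bound.* Let $\nu$ be feasible, and put $x_2=2\nu(I_{=2})$ and $x_3=6\nu(I_{=3})$. Use (1) with $m=1$, $r=0$, and a function $g$ that equals $-x_2$ at $q_1$ and $1$ at $\pm aq_1$. This gives $x_3\ge x_2^2-x_2$, so we may assume $x_3>0$.

Let $y$ be the mean of $\mathrm{tri}$ on $I_{=3}$ under $\nu$. For odd $r$, the kernel (1) with $m=1$ and $g(\pi x)=x\cdot q_1$ gives
$$x_2+x_3a^r\big(yH_r(na^2)-arH_{r-1}(na^2)+O(a^2)\big)\ge0.$$
Add $a^2|H_J(na^2)|/H_{J-2}(na^2)$ times the inequality for $r=J-2$ to the one for $r=J$. This eliminates $y$ and leaves $(1+o(1))x_2\ge\rho\,a^{J+1}x_3$. Hence $x_2-1\le x_3/x_2\le(1+o(1))a^{-J-1}/\rho$.

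*Odd $J$, lower bound.* Put $\theta=(J-2)H_{J-3}/H_{J-2}$. By the recurrence and induction, $H_r/H_{r-1}$ decreases for $1\le r<J$. Hence $\theta H_r\ge rH_{r-1}$ for $1\le r\le J-2$, and in particular $\theta\ge1$. Since $c>1$, we also have
$$\theta H_J-JH_{J-1}=-\rho,\qquad-H_{J+1}=|H_J|+JH_{J-1}/c<\rho.$$

Fix $\rho'>\rho$ and a small $\varepsilon>0$, and take
$$p=1+a(\theta\,\mathrm{tri}+\varepsilon p^*),\qquad M=a^{-J-1}/\rho'.$$
We have $\mathrm{tri}(Q,u,v,s)=\mathrm{tri}(Q,u)+\mathrm{tri}(Q,v)-\mathrm{tri}(Q)+s\,u\cdot v$. So $\mathcal B^{\mathrm{tri}}=\mathcal W^1$, and $\mathcal K^{\mathrm{tri}}$ vanishes when $b+\mathbf EF=0$. For small $a$ it follows that $p>0$ and, by Finsler's lemma, $\mathcal K\succeq c_0aI$ with $c_0>0$. Lemma 2.4 gives
$$\mathcal P_r=\begin{cases}a^r\big(H_r(na^2)\,\mathcal K_0+O(a^2)\big),&r\text{ even},\\[2pt]a^{r+1}\big((\theta H_r-rH_{r-1})\mathcal W^1+\varepsilon H_r\mathcal B^*+o(1)\big),&r\text{ odd}.\end{cases}$$
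Thus $\mathcal P_r\succ0$ for $r<J$. For $r=J$ and $r=J+1$, the form $\mathcal A+M\mathcal P_r$ tends to
$$\mathcal A^1-\frac\rho{\rho'}\mathcal W^1+\frac{\varepsilon H_J}{\rho'}\mathcal B^*\qquad\text{and}\qquad\mathcal A^1+\frac{H_{J+1}}{\rho'}\mathcal K_0^1$$
respectively. Both are positive definite if $\varepsilon$ is small. For $r\ge J+2$ it tends uniformly to $\mathcal A^1$. Proposition 2.3 gives $\Delta_k(n,a)\ge(1-o(1))M$. Let $\rho'$ decrease to $\rho$. ∎

For $J=3$ we have $\rho=2$. So $\Delta_k(n,a)\sim N$ when $1<c<3$ and $k\ge3$ is fixed.

### 5.2. Overview of the literature

Barg and Yu [3] observed the stable range for $k=3$ numerically. Yu [14] proved the corresponding bound, and Glazyrin and Yu [7] derived it from the Gegenbauer polynomials of degrees $1$ and $3$. Our upper bound for odd $J$ is that elimination carried out in degrees $J-2$ and $J$. Okuda and Yu [13] obtained a three-point bound just beyond the stable range.

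The case $k=4$ of Theorem 1.1(2) is essentially the theorem of Kao and Yu [8]. What is new for $k=4$ is the matching construction. Liao and Yu [11] determined the three-point bound for certain other pairs of inner products. Their Proposition 6 uses a solution supported on a single inner product, like our weight for even $J$.

Bekker and Oliveira [4] proved that a version of the hierarchy converges as $k\to\infty$ for fixed $n$ and $a$. De Laat, Machado, and de Muinck Keizer [9] found the second level of the full Lasserre hierarchy to be much stronger in high dimensions.

Theorem 1.1(2) is a statement about the hierarchy and gives no new bound on $M_a(n)$. For odd $1/a$, Balla [2] proved $M_a(n)\le\max\{N,2n\}$; see also [6, §1]. So $M_a(n)\le N$ holds up to dimension about $1/(4a^4)$. By Theorem 1.1(1), no fixed level of the $k$-point hierarchy proves it beyond $(3+o(1))/a^2$.

Two questions remain open.

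1. What is the correct constant in front of $\sqrt k$? We have shown only that it lies between $72/13$ and $12$.
2. How does $D_k(a)$ behave when $k$ grows with $1/a$? In Theorem 1.1, both $\eta$ and the threshold for $a$ depend on $k$.

## Appendix A. Proof of Proposition 4.2

We keep the notation of Section 4. For a code $X$, define symmetric tensors
$$\mathsf D_2=\sum_{x\in X}x^{\otimes2}-\frac{l^2-1}2I,\qquad\mathsf D_4=\sum_{x\in X}x^{\otimes4}-\frac{1-a^2}2\,\mathsf I_4,$$
where $\mathsf I_4(v_1,v_2,v_3,v_4)=(v_1\cdot v_2)(v_3\cdot v_4)+(v_1\cdot v_3)(v_2\cdot v_4)+(v_1\cdot v_4)(v_2\cdot v_3)$. Put
$$Y_{123}=\frac1N\sum_xs_{xq_1}s_{xq_2}s_{xq_3}\,x-\frac1d(s_{12}q_3+s_{13}q_2+s_{23}q_1),\qquad R_{1234}=l\,Y_{123}\cdot q_4,$$
and similarly for other indices. Then
$$\mathsf D_2q_1=NaY_1,\qquad\mathsf D_4(q_1,q_2,q_3,\cdot)=Na^3Y_{123},\qquad\mathsf D_4(q_1,q_2,q_3,q_4)=Na^4R_{1234}.$$
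By (2), a repeated index cancels: $Y_{112}=Y_2$ and $R_{1123}=R_{23}$.

**Lemma A.1.** *For $1\le j\le m$, every pattern $Q$ of order $j$, and all indices,*
$$\langle1_Q\,l\,\|Y_{i_1i_2i_3}\|^2\rangle_j=O(\delta),\qquad\langle1_QR_{i_1i_2i_3i_4}\rangle_j=O(l^2\delta).$$

*Proof.* If an index is repeated, both quantities are $O(\delta)$. So assume that the indices are distinct.

For the first estimate, (3) allows us to drop $1_Q$. Expanding the square,
$$\frac l{N^3}\sum_{q_1,q_2,q_3}\|Y_{123}\|^2=\frac1N\sum_x\bigg[\frac1N\sum_ys_{xy}\big((\mathsf S^2)_{xy}\big)^3-\frac6d(\mathsf S^3)_{xx}(\mathsf S^2)_{xx}+\frac{3l(1+h)(\mathsf S^2)_{xx}+6(\mathsf S^3)_{xx}}{d^2}\bigg].$$
Put $\kappa=\alpha l$ and substitute
$$(\mathsf S^2)_{xx}=\kappa+h,\qquad(\mathsf S^3)_{xx}=\alpha\kappa+2\alpha h+\mathsf B_{xx},\qquad\frac1N\sum_ys_{xy}^4=3\kappa+h,$$
$$\big((\mathsf S^2)_{xy}\big)^3=\alpha^3s_{xy}^3+3\alpha^2s_{xy}^2\mathsf R_{xy}+\big((\mathsf S^2)_{xy}+2\alpha s_{xy}\big)(\mathsf R_{xy})^2.$$
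Since $\kappa/d=\alpha^2$ and $l+2\alpha=l\kappa$, the constant terms in the bracket sum to $3\alpha^3\kappa-6\alpha^3\kappa+3\alpha^3\kappa=0$.

Multiply by $(1+h)^{j-3}$ and apply $\mathcal L$. What remains is a combination, with bounded coefficients, of
$$\langle h\rangle_{j-2},\quad\langle h^2\rangle_{j-2},\quad\langle B_{11}\rangle_{j-2},\quad\langle B_{11}\rangle_{j-1},$$
$$\langle s_{12}^3R_{12}\rangle_{j-1},\quad\langle s_{12}^2R_{12}^2\rangle_{j-1},\quad\langle s_{12}s_{23}s_{31}R_{12}^2\rangle_j.$$
Each of these is $O(\delta)$ by Lemma 4.1.

The second estimate uses a projection inequality in the spirit of Balla [2]. For a traceless symmetric matrix $A$, identity (2) gives
$$\Big\|\sum_x(x^{\mathsf T}Ax)\,xx^{\mathsf T}-(1-a^2)A\Big\|^2=a^2\,\mathsf D_2(A)^2-(1-a^2)\,\mathsf D_4(A\otimes A).$$
Define a traceless $A$ by
$$x^{\mathsf T}Ax=s_{xq_1}s_{xq_2}\pm s_{xq_3}s_{xq_4}-a(s_{12}\pm s_{34})s_{xq_1}^2.$$
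Both $\mathsf D_2(A)/N$ and $\mathsf D_4(A\otimes A)/N\mp2R_{1234}$ are combinations of entries of $R$ with bounded coefficients. So (3) gives $\pm\langle1_QR_{1234}\rangle_j\le O(a^2N\delta)=O(l^2\delta)$. ∎

*Proof of Proposition 4.2.* Fix a unit vector $\xi\in\mathbb R^j$. For $q$ with pattern $Q$ and Gram matrix $G=I+O(a)$, put $w=\sum_i\xi_iq_i$. Let $\pi$ and $x'$ be as in Section 2.2, and let $e_i=\sum_{i'}(G^{-1/2})_{ii'}q_{i'}$, an orthonormal basis of the span of $q$. Theorem 2.2 with $r=3$ gives
$$\Big\langle1_Q\Big(\Sigma-\frac3{n-j+2}\|\Gamma\|^2\Big)\Big\rangle_j\ge0,\tag{7}$$
where
$$\Sigma=\sum_{x,y}(w\cdot x)(w\cdot y)(x'\cdot y')^3,\qquad\Gamma=\sum_x(w\cdot x)\|x'\|^2x'.$$

Define
$$U=\mathsf D_2w,\qquad V=\mathsf D_4(w,\pi\,\cdot,\pi\,\cdot,\cdot),\qquad\Pi=\mathsf I_4(w,\pi\,\cdot,\pi\,\cdot,\cdot),\qquad\Omega=\sum_i\mathsf D_4(w,w,e_i,e_i).$$
Write $V=\pi V+V'$ for the decomposition in the last argument. The tensor $\Pi$ is supported on the span of $q$, with $\|\Pi\|^2=3(j+2)\|w\|^2$ and $\Pi\cdot V=3\Omega$. Furthermore,
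$$\sum_x(w\cdot x)\,x=\frac{l^2-1}2w+U,\qquad\sum_x(w\cdot x)\,\pi x\otimes\pi x\otimes x=\frac{1-a^2}2\Pi+V.$$
In particular, $\Gamma=U'-\sum_iV'(e_i,e_i,\cdot)$.

For $\tau=x'\cdot y'$ and $\omega=\pi x\cdot\pi y$, identity (2) gives
$$\tau^3=a^2\tau-2a^2\omega+3\tau\omega^2+2\omega^3+(1-a^2)(1-3\omega)\mathbf 1_{x=y}.$$
Consequently
$$\begin{aligned}
\Sigma={}&a^2\|U'\|^2-2a^2\Big\|\frac{l^2-1}2w+\pi U\Big\|^2+3\|V'\|^2+2\Big\|\frac{1-a^2}2\Pi+\pi V\Big\|^2\\
&+(1-a^2)\Big(\frac{l^2-1}2\|w\|^2+w\cdot U\Big)-3(1-a^2)\Big(\frac{1-a^2}2(j+2)\|w\|^2+\Omega\Big).
\end{aligned}$$
The multiples of $\|w\|^2$ cancel, leaving the exact identity
$$\Sigma=a^2\|U'\|^2-2a^2\|\pi U\|^2-(1-a^2)\,w\cdot U+3\|V'\|^2+2\|\pi V\|^2+3(1-a^2)\Omega.\tag{8}$$

Write $[\Phi]=\langle1_Q\Phi\rangle_j/(Na^2)$, and note that $Na^4=\frac12+O(a^2)$. Since $U=Na\sum_i\xi_iY_i$,
$$w\cdot U=Na^2\,\xi^{\mathsf T}R\xi,\qquad\|U\|^2=N^2a^3\,\xi^{\mathsf T}B\xi,\qquad\|\pi U\|^2=N^2a^4\,\xi^{\mathsf T}RG^{-1}R\xi.\tag{9}$$

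We now bound the terms that involve $\mathsf D_4$.

- By Lemma A.1 and Cauchy–Schwarz, $[\|V\|^2]=O(Na^5\delta)=O(a\delta)$. By (3), the same bound holds for $V'$ and $\pi V$.
- By (9), $[\|U'\|^2]=O(l^3\delta)$. Cauchy–Schwarz then gives $[\|\Gamma\|^2]=[\|U'\|^2]+O(l\delta)$. In (7) this error is multiplied by $O(a^2)$.
- We have $\Omega=Na^4\sum\xi_{i_1}\xi_{i_2}(G^{-1})_{i_3i_4}R_{i_1i_2i_3i_4}$. The terms with $i_3=i_4$ reduce to entries of $R$, and the others have $(G^{-1})_{i_3i_4}=O(a)$. By Lemma A.1, $[\Omega]=a^2\,O(\delta+al^2\delta)=O(a\delta)$.

So (7) and (8) give
$$\Big(a^2-\frac3{n-j+2}\Big)[\|U'\|^2]-2a^2[\|\pi U\|^2]-(1-a^2)[w\cdot U]\ge-O(a\delta).$$
The first coefficient is $2\sigma a^3+O(a^4)$, and $\|U'\|^2=\|U\|^2-\|\pi U\|^2$. By (9), the left side equals $\xi^{\mathsf T}\langle1_Q(\sigma B-R^2-R)\rangle_j\,\xi+O(a\delta)$, uniformly in $\xi$. ∎
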